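# A Short Proof of the Rate of Fast Douglas Rachford Splitting for Smooth Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $H$ and $G$ be convex, with gradients that are Lipschitz with constants $\sigma_H$ and $\sigma_G$. We give a short, self-contained proof that Fast Douglas Rachford Splitting minimizes $H+G$ at the rate $O(1/k^2)$, provided a minimizer exists and the step size satisfies $\tau^3\sigma_H\sigma_G^2\le1$. With the origin placed at a minimizer, each iterate is compared with a scalar multiple of its predecessor. The momentum rule then turns this comparison directly into a contraction. The argument is a reduced form of Tseng's analysis of accelerated gradient methods, and needs no third sequence of iterates.

## 1 Introduction

This note concerns the following problem.

**Problem 1.** *Minimize $F(\lambda)=H(\lambda)+G(\lambda)$ over $\lambda\in\mathbb R^N$.*

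**Assumption 1.** *The functions $H,G:\mathbb R^N\to\mathbb R$ are convex and differentiable, $\nabla H$ is $\sigma_H$-Lipschitz, and $\nabla G$ is $\sigma_G$-Lipschitz.*

The manuscript [1] adds Nesterov's momentum to Douglas Rachford splitting (DRS) and calls the method Fast Douglas Rachford Splitting (FDRS). Its main result, Theorem 2, is that under Assumption 1, with $\tau>0$ and $\tau^3\sigma_H\sigma_G^2\le1$, the iterates started from $\hat\lambda_0$ satisfy

$$F(\lambda_k)-F(\lambda^\star)\le\frac{2\|\hat\lambda_0-\lambda^\star\|^2}{\tau(k+2)^2},\tag{1}$$

where $\lambda^\star$ is a minimizer. Sections 3 and 4 prove (1) for the same algorithm, with the same constant and the same range of step sizes.

Bound (1) is what the proof in [1] establishes. The statement printed there differs from it in three ways:

- It has $\tau$ in the numerator.
- It omits the step size condition, which its proof inherits from its Lemma 1.
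- It invokes an "Assumption 2" that is never stated.

The example in Section 4.1 shows that the first two must be corrected. We use no second assumption.

### 1.1 Terminology and Notation

Norms and inner products are Euclidean. For a differentiable convex $f$, the resolvent $J_{\tau\nabla f}(z)$ is the unique $x$ with $x+\tau\nabla f(x)=z$. If $\nabla f$ is also $\sigma$-Lipschitz, we have the usual tangent bounds

$$0\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac\sigma2\|y-x\|^2.\tag{2}$$

### 1.2 Douglas Rachford Splitting

The method goes back to Douglas and Rachford [2] and to Lions and Mercier [3]. We write one step in the notation of [1].

> **Algorithm 1** `DRSstep`$(\lambda^-)$
>
> 1. $\lambda^{1/2}=J_{\tau\nabla H}\big(\lambda^--\tau\nabla G(\lambda^-)\big)$
> 2. $\lambda^+=J_{\tau\nabla G}\big(\lambda^{1/2}+\tau\nabla G(\lambda^-)\big)$
> 3. **return** $\lambda^+$

### 1.3 Optimality Conditions

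The resolvent equation for line 2 is

$$\lambda^+-\lambda^{1/2}=\tau\big(\nabla G(\lambda^-)-\nabla G(\lambda^+)\big).\tag{3}$$

Adding the equation for line 1, namely $\lambda^{1/2}-\lambda^-=-\tau\big(\nabla G(\lambda^-)+\nabla H(\lambda^{1/2})\big)$, gives

$$\lambda^--\lambda^+=\tau\big(\nabla H(\lambda^{1/2})+\nabla G(\lambda^+)\big).\tag{4}$$

## 2 Accelerated Methods

### 2.1 Nesterov Acceleration and FISTA

The momentum rule is due to Nesterov [4]. Güler [5] carried it over to the proximal point method, and Beck and Teboulle [6] to forward-backward splitting (FISTA). The proof in [6] applies a one-step inequality at two points, the previous iterate and a minimizer, and recombines the results.

Tseng [7] applies the inequality only once, at a convex combination of these two points; see also [8, 9]. A variant, presented in [10, §4.5], treats acceleration as gradient descent on a sequence of rescaled objectives. These are the simplest proofs of acceleration known to us.

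### 2.2 Fast ADMM and Fast DRS

Goldstein, O'Donoghue, Setzer and Baraniuk [11] prove an $O(1/k^2)$ dual rate for an accelerated alternating direction method of multipliers (ADMM), with two strongly convex terms of which one is quadratic. The manuscript [1] follows their approach, and its proof has the two-point form of [6].

Patrinos, Stella and Bemporad [12] accelerate DRS by extrapolating a different variable. They require one term to be quadratic and allow the other to be nonsmooth.

## 3 Preliminary Result

We need one fact about Algorithm 1. It is equivalent to Lemma 1 of [1], and we prove it in full.

**Lemma 1.** *Let Assumption 1 hold, with $\tau>0$ and $\tau^3\sigma_H\sigma_G^2\le1$. Then every $\gamma\in\mathbb R^N$ satisfies*

$$2\tau F(\lambda^+)+\|\lambda^+-\gamma\|^2\le2\tau F(\gamma)+\|\lambda^--\gamma\|^2 .$$

*Proof.* The tangent bounds (2), at $\lambda^{1/2}$ for $H$ and at $\lambda^+$ for $G$, give

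$$\begin{aligned}
H(\lambda^+)-H(\gamma)&\le\langle\nabla H(\lambda^{1/2}),\lambda^+-\gamma\rangle+\tfrac{\sigma_H}{2}\|\lambda^+-\lambda^{1/2}\|^2,\\
G(\lambda^+)-G(\gamma)&\le\langle\nabla G(\lambda^+),\lambda^+-\gamma\rangle .
\end{aligned}$$

By (3), $\|\lambda^+-\lambda^{1/2}\|\le\tau\sigma_G\|\lambda^--\lambda^+\|$. Add the two lines, and use (4) and $\tau^3\sigma_H\sigma_G^2\le1$:

$$\begin{aligned}
2\tau\big(F(\lambda^+)-F(\gamma)\big)&\le2\langle\lambda^--\lambda^+,\lambda^+-\gamma\rangle+\|\lambda^--\lambda^+\|^2\\
&=\|\lambda^--\gamma\|^2-\|\lambda^+-\gamma\|^2.\qquad\square
\end{aligned}$$

## 4 Fast Douglas Rachford Splitting

The accelerated method is Algorithm 3 of [1].

> **Algorithm 2** FDRS
>
> **Require:** $\alpha_0=1$, $\lambda_{-1}=\hat\lambda_0\in\mathbb R^N$. For $k=0,1,2,\dots$
>
> 1. $\lambda_k=$ `DRSstep`$(\hat\lambda_k)$
> 2. $\alpha_{k+1}=\frac12\big(1+\sqrt{1+4\alpha_k^2}\big)$
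> 3. $\hat\lambda_{k+1}=\lambda_k+\frac{\alpha_k-1}{\alpha_{k+1}}(\lambda_k-\lambda_{k-1})$

**Theorem 1.** *Let Assumption 1 hold, with $\tau>0$ and $\tau^3\sigma_H\sigma_G^2\le1$. For every $k\ge0$ and every $\lambda^\star\in\mathbb R^N$, in particular for every minimizer of $F$, Algorithm 2 satisfies*

$$F(\lambda_k)-F(\lambda^\star)\le\frac{\|\hat\lambda_0-\lambda^\star\|^2}{2\tau\alpha_k^2}\le\frac{2\|\hat\lambda_0-\lambda^\star\|^2}{\tau(k+2)^2}.$$

*Proof.* Line 2 gives $\alpha_{k+1}\ge\alpha_k+\frac12$, so $\alpha_k\ge(k+2)/2$, and the second inequality follows.

The algorithm commutes with translations and ignores additive constants, so we may assume $\lambda^\star=0$ and $F(0)=0$. Put $\rho_k=1-1/\alpha_k\in[0,1)$. For $k\ge1$, line 2 gives $\alpha_k^2-\alpha_k=\alpha_{k-1}^2$, that is, $\rho_k=\alpha_{k-1}^2/\alpha_k^2$. Line 3 therefore reads

$$\hat\lambda_k-\rho_k\lambda_{k-1}=\frac{\alpha_{k-1}\lambda_{k-1}-(\alpha_{k-1}-1)\lambda_{k-2}}{\alpha_k}=\sqrt{\rho_k}\,(\lambda_{k-1}-\rho_{k-1}\lambda_{k-2}).\tag{5}$$

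Apply Lemma 1 to step $k\ge0$ with $\gamma=\rho_k\lambda_{k-1}$. Convexity gives $F(\gamma)\le\rho_kF(\lambda_{k-1})$, so

$$E_k:=2\tau F(\lambda_k)+\|\lambda_k-\rho_k\lambda_{k-1}\|^2\le2\tau\rho_kF(\lambda_{k-1})+\|\hat\lambda_k-\rho_k\lambda_{k-1}\|^2.\tag{6}$$

For $k=0$ the right side is $\|\hat\lambda_0\|^2$, because $\rho_0=0$. For $k\ge1$ it is $\rho_kE_{k-1}$, by (5). Hence

$$2\tau F(\lambda_k)\le E_k\le\rho_k\cdots\rho_1\|\hat\lambda_0\|^2=\frac{\|\hat\lambda_0\|^2}{\alpha_k^2}.\qquad\square$$

**Remark.** The proof also explains the parameters of the algorithm. Inequality (6) holds for any $\rho_k\in[0,1]$ and any $\hat\lambda_k$. To make its right side equal to $\rho_kE_{k-1}$, take

$$\hat\lambda_k=\rho_k\lambda_{k-1}+\sqrt{\rho_k}\,(\lambda_{k-1}-\rho_{k-1}\lambda_{k-2}).$$

The origin is the unknown minimizer, so this rule can be implemented only if it does not depend on the origin. Its coefficients must therefore sum to one:

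$$1-\rho_k=\sqrt{\rho_k}\,(1-\rho_{k-1}).$$

With $\alpha_k=1/(1-\rho_k)$, this is Nesterov's recursion in line 2.

### 4.1 Sharpness of the Statement

This example is not part of the proof. Let $N=1$, $\hat\lambda_0=1$, and $b,c,\tau>0$, and take

$$H(\lambda)=\frac{c\lambda^2}{2\tau b^2},\qquad G(\lambda)=\frac{b\lambda^2}{2\tau}.$$

Then $\lambda^\star=0$ and $\tau^3\sigma_H\sigma_G^2=c$. One step gives

$$\lambda_0=\frac{b(c+b)}{(c+b^2)(1+b)},\qquad 2\tau F(\lambda_0)=\frac{(c+b^3)(c+b)^2}{(c+b^2)^2(1+b)^2}\longrightarrow c\quad\text{as }b\to0.$$

At $k=0$, bound (1) says $2\tau F(\lambda_0)\le1$. So (1) fails if the $1$ in the step size condition is replaced by any larger constant.

Taking $c=1$ shows that the factor $2$ in (1) cannot be lowered in a bound valid for all $k\ge0$. It also shows that, for every $\tau<1$, the version with $\tau$ in the numerator is false, since that version would give $2\tau F(\lambda_0)\le\tau^2$.

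## 5 Relation to Other Work

The algorithm, the bound (1) and the estimates in Lemma 1 come from [1], following [11]. In the original coordinates our comparison point is $\rho_k\lambda_{k-1}+(1-\rho_k)\lambda^\star$, which is the point used in [7, 8, 9]. The quantity $\alpha_k^2E_k$ is the usual potential of [6], and expressing the rate as a product of factors $\rho_k$ is familiar from Nesterov's estimate sequences [13].

The table lists what each argument needs beyond the one-step inequality, the potential and the scalar recursion. The two middle rows describe proofs written for gradient methods, as they would run if adapted to FDRS.

| Argument | Uses of the one-step inequality per iteration | Auxiliary objects | What must be verified about them |
|---|---|---|---|
| Two points [1, 6] | 2 | A third sequence $s_k$ | A recursion for $s_k$; expansion and regrouping of $\lVert s_{k+1}\rVert^2-\lVert s_k\rVert^2$ |
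| Convex combination [7, 8] | 1 | The comparison point and a third sequence | Two identities expressing the distances through that sequence |
| Moving coordinates [10] | 1 | Rescaled objectives and a third sequence | Smoothness after rescaling; equivalence with the momentum form |
| This note | 1 | The comparison point $\rho_k\lambda_{k-1}$ | Identity (5), the momentum rule rearranged |

Relative to [1], displays (5) and (6) replace its Lemma 2, its Lemma 3 and its separate estimate for the first step. No square is expanded after Lemma 1.

Relative to [7, 8, 10], the gain is smaller, and we do not claim a different mechanism of acceleration. The simplification is that the third sequence and the rescaling disappear. The potential also need not be guessed or weighted, because $E_k$ is the left side of Lemma 1 as it stands.
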